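# A Short Proof of the (5/3 + ε)-Approximation for Strip Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strip packing asks for an axis-parallel packing of given rectangles, without rotations, into a strip of width 1 and least possible height. Harren, Jansen, Prädel and van Stee proved that for every fixed ε > 0 it can be approximated in polynomial time with absolute ratio 5/3 + ε. We give a much shorter proof of their theorem. It uses the same two subroutines, and it replaces their eight packing lemmas, several of which branch further, by four single constructions. The running time is polynomial for fixed ε, but it depends on ε more heavily than theirs.

**Keywords:** strip packing, rectangle packing, approximation algorithm, absolute approximation ratio

## 1 Introduction

An instance of strip packing is a set $I$ of $n$ rectangles, each of width at most 1. They must be placed in a strip of width 1, axis-parallel, unrotated and with disjoint interiors. The aim is to minimize the height used, and $\mathrm{OPT}(I)$ denotes the minimum. The problem models cutting pieces from a roll of material, as well as scheduling jobs that need consecutive processors.

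An algorithm has absolute approximation ratio $\rho$ if it uses height at most $\rho\cdot\mathrm{OPT}(I)$ on every instance. A reduction from Partition rules out polynomial-time ratios below 3/2 unless P = NP.

**Results.** Baker, Coffman & Rivest [1] obtained ratio 3, Coffman et al. [3] ratio 2.7, and Sleator [8] ratio 2.5. Schiermeyer [7] and Steinberg [9] reached 2, and Harren & van Stee [6] lowered this to 1.9396. To our knowledge the best ratio is still the $5/3+\varepsilon$ of Harren, Jansen, Prädel & van Stee [5], and no shorter proof of it has appeared. Gálvez et al. [4] have a simpler analysis with the same ratio for demand strip packing. There the rectangles may be sliced vertically, so their algorithm does not produce a geometric packing.

We give a new proof of the main theorem of [5].

**Theorem 1.** *For every fixed $\varepsilon>0$ there is a polynomial-time algorithm that packs any instance $I$ into a strip of width 1 and height at most $(5/3+\varepsilon)\,\mathrm{OPT}(I)$.*

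**Techniques.** We keep the framework of [5]. After scaling to $\mathrm{OPT}(I)\le 1$, the approximation scheme of Bansal et al. [2] packs everything except a set of tiny area. The difficulty is to open a thin slot for the leftover rectangles, whose heights may be close to 1.

A slot is easiest to open at the side of the strip, because almost any displaced rectangle fits next to it. Our main step brings the slot to that side. We cut the packing along the edge of a tall rectangle and exchange the two parts. The cut meets rectangles of total height at most 1/3, and there is room for these on top. Only rectangles of nearly full width can then obstruct the slot. We set those aside before calling the scheme, and run the scheme on a correspondingly lower box. These two steps make Lemmas 3, 5, 6, 7 and 10 and Corollary 2 of [5] unnecessary.

Several ingredients come from earlier work.

- Our Lemma 1 is the estimate behind Corollary 1 of [5], with a direct proof.
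- Our Lemmas 4, 5 and 6 adapt Lemmas 4, 9 and 8 of [5], respectively. A slot near the side of the strip already occurs in their Lemma 7.
- Gálvez et al. [4, Lemma 9] remove tasks that cross the sides of tall tasks and then reorder columns, in the sliced setting.
- The pigeonhole choice in Lemma 2 and the "rising sun" choice of a maximizer in Lemma 8 are standard devices.

Only Theorems 2 and 3 below are used without proof. Both are also subroutines in [5].

## 2 Overview of the algorithm

A rectangle $r$ has width $w_r>0$ and height $h_r>0$. In a packing, its interior is the product of its *x-range* $(x_r,x'_r)$ and its *y-range* $(y_r,y'_r)$. It *crosses* the line $x=a$ if $a$ lies in its x-range.

For a set $T$ we write $A(T)$, $w(T)$ and $h(T)$ for the total area, width and height, and $w_{\max}(T)$ and $h_{\max}(T)$ for the largest width and height. A *row* consists of rectangles standing side by side, without gaps, on a horizontal line. A *stack* consists of rectangles placed one on top of another.

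**Steinberg's algorithm.** We need only a special case of the main result of [9].

**Theorem 2 (Steinberg).** *If $w_{\max}(T)\le\alpha$, $h_{\max}(T)\le\beta/2$ and $A(T)\le\alpha\beta/2$, then $T$ can be packed in polynomial time into a box of width $\alpha$ and height $\beta$.*

**Area maximization.** The second subroutine is from [2].

**Theorem 3 (Bansal, Caprara, Jansen, Prädel & Sviridenko).** *Fix $\mu>0$. Given a set of rectangles and a box, one can in polynomial time pack into the box a subset whose area is at least $1-\mu$ times the largest area of any subset that fits.*

**Wide and high rectangles.** The next lemma limits how much wide rectangles can obstruct a row of high ones.

**Lemma 1.** *Let $\mathrm{OPT}(I)\le1$ and $1/2<t\le1$. Let $F,T\subseteq I$ be disjoint, where all widths in $F$ exceed $1/2$ and all heights in $T$ are at least $t$. Then the rectangles of $F$ that are wider than $1-w(T)$ have total height at most $h(F)/2+1-t$.*

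*Proof.* In a packing of height 1, the y-range of every rectangle of $T$ contains $(1-t,t)$. A rectangle of $F$ that is wider than $1-w(T)$ must therefore avoid this interval. The y-ranges in $F$ are disjoint, so the total height in question is at most $2(1-t)$. It is also at most $h(F)$. Average the two bounds. ∎

**The initial packing.** We may assume that $1/\varepsilon\ge2$ is an integer. It suffices to pack every instance with $\mathrm{OPT}(I)\le1$ into height $5/3+4\varepsilon$.

Indeed, let $L=\max(h_{\max}(I),A(I))$. Theorem 2 gives $L\le\mathrm{OPT}(I)\le2L$. So one of the values $v=(1+i\varepsilon)L$, $0\le i\le1/\varepsilon$, satisfies $\mathrm{OPT}(I)\le v\le(1+\varepsilon)\mathrm{OPT}(I)$. For each $v$ we divide all heights by $v$ and run the algorithm, discarding runs that fail. After scaling back, the best feasible packing has ratio at most $(1+\varepsilon)(5/3+4\varepsilon)\le5/3+8\varepsilon$. Rescaling $\varepsilon$ gives Theorem 1.

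From now on, $\mathrm{OPT}(I)\le1$. Given $\delta>0$, we split $I$ into
$$F=\{r: w_r>1-\delta^7\},\qquad E=\{r: 1-\delta<w_r\le1-\delta^7\},\qquad N=\{r: w_r\le1-\delta\},$$
and we put $g=1-h(F)$.

**Lemma 2.** *In polynomial time we can find $\delta\in(0,\varepsilon/10]$ with $h(E)\le\varepsilon$, a set $R\subseteq N$ with $A(R)\le3\delta^7$, and a packing $P$ of $N\setminus R$ in $[0,1]\times[0,g]$.*

*Proof.* Try the first $1/\varepsilon$ terms of the sequence $\delta_0=\varepsilon/10$, $\delta_{i+1}=\delta_i^7$. The resulting sets $E$ are disjoint and consist of rectangles wider than $1/2$, so their heights sum to at most 1. Choose a term with $h(E)\le\varepsilon$, and let $\mu=\delta^7$.

Consider a packing of $F\cup N$ in the unit square. Discard the rectangles that lie within $x\le\mu$ or within $x\ge1-\mu$. They have area at most $2\mu$. The x-range of every remaining rectangle meets that of every rectangle of $F$. Hence each rectangle of $F$ is now alone in its horizontal slab.

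Cutting out these slabs shows that all of $N$, except for area $2\mu$, fits into height $g$. Applying Theorem 3 to $N$ and this box loses at most a further area $\mu$. (If $g=0$, let $P$ be empty.) The time is polynomial because $\mu$ comes from a finite set that depends only on $\varepsilon$. ∎

Fix $\delta$, $R$ and $P$, and let $\lambda=\delta^6/2$. A rectangle of $N$ is *tall* if its height exceeds $2/3$. Since $\delta\le\varepsilon/10$,
$$A(R)/\varepsilon\le\lambda,\quad\text{and so the tall rectangles of $R$ have total width at most }\lambda. \tag{1}$$

Let $c=g/2-1/6$. The *band* is the closed interval $[c,c+1/3]$, which is centred at height $g/2$. From $g\le1$ we get
$$g-2/3\le c\le1/3. \tag{2}$$
A *pillar* is a rectangle of $P$ whose y-range contains the band. Pillars have pairwise disjoint x-ranges. By (2), every tall rectangle of $P$ is a pillar. The other pillars are called *short*, and their heights lie in $(1/3,2/3]$.

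Let $u(a,b)$ be the length of the part of $[a,b]$ that is not covered by the x-ranges of the tall rectangles of $P$.

**Modifying packings.** We may *mirror* $P$ by $x\mapsto1-x$ or *flip* it by $y\mapsto g-y$. Both operations preserve the band and the pillars.

To *lift* $P$ means to raise every rectangle $r$ with $y_r\ge c+1/3$ by $2/3$. This causes no overlap, since anything above a raised rectangle is raised too. Afterwards every pillar has directly above it an empty box of its own width and of height $2/3$, and this box lies below height $g+2/3$.

We say that $P$ *can be completed* if we can pack $I$ into height $5/3+4\varepsilon$ in polynomial time. All four constructions end with the following step.

**Lemma 3.** *Let $J\subseteq N$. Suppose we have packed $(F\cup N)\setminus J$ in $[0,1]\times[0,5/3+\varepsilon]$, leaving in this region an empty box of width $A(J)/\varepsilon$ and height $h_{\max}(J)$. Then $P$ can be completed.*

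*Proof.* The rectangles of $J$ that are higher than $\varepsilon$ fit into the box as a row. The box has width at most 1, so $A(J)\le\varepsilon$. By Theorem 2, the rest of $J$ fits into additional height $2\varepsilon$. Finally, stack $E$ on top. ∎

**Algorithm.** Sections 3 to 6 give one construction each, and windows are defined in Section 6. Section 7 shows that the last step below always finds a window.

> **Algorithm 1.** Packing an instance with $\mathrm{OPT}(I)\le1$
>
> 1. Compute $\delta$, $R$ and $P$ by Lemma 2.
> 2. If $u(0,1)\le2\delta^2$, apply Lemma 4 and stop.
> 3. If two short pillars each have width at least $\lambda$, apply Lemma 5 and stop.
> 4. If a short pillar $r$ satisfies $w_r\ge\delta^2$ and $u(0,1)\le w_r+4\delta^3$, apply Lemma 6 and stop.
> 5. Find a window of $P$ or of its mirror image by Lemma 8, and apply Lemma 7.

## 3 Tall rectangles cover almost the whole width

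**Lemma 4.** *If $u(0,1)\le2\delta^2$, then $P$ can be completed.*

*Proof.* Since $P$ contains a tall rectangle, $z=g-2/3$ lies in $(0,1/3]$. Let $S$ consist of the non-tall rectangles of $P$ whose x-range meets that of a tall one. Then $h_{\max}(S)\le z$. A vertical line through a tall rectangle meets $S$ in total length at most $z$, so $A(S)\le z+2\delta^2$.

Let $J$ consist of all other non-tall rectangles of $N$. Then $A(J)\le2\delta^2+A(R)\le3\delta^2$.

The tall rectangles of $N$ have total width at most 1, because $\mathrm{OPT}(I)\le1$. Place them in a row on the floor, starting at $x=0$ with those of $R$. By (1), the row has height at most $g$ to the right of $x=\lambda$.

Since $\delta\le\varepsilon/10$, we have $(1-\delta)(2z+\varepsilon)\ge2z+4\delta^2$. So Theorem 2 packs $S$ into
$$[0,1-\delta]\times[1,\,1+2z+\varepsilon].$$
Stack $F$ above this box. The total height is $1+2z+\varepsilon+(1-g)=g+2/3+\varepsilon\le5/3+\varepsilon$.

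The box $[1-\delta,1]\times[g,\,1+2z+\varepsilon]$ is now empty. Move the stack $F$ up so that it starts at height $g+2/3+\varepsilon$, which is at least $1+2z+\varepsilon$. It then ends at $5/3+\varepsilon$, and the empty box has height at least $2/3$. Its width is $\delta\ge3\delta^2/\varepsilon$, so Lemma 3 applies. ∎

## 4 Two short pillars

**Lemma 5.** *If $P$ has two short pillars, each of width at least $\lambda$, then $P$ can be completed.*

*Proof.* Lift $P$, and stack $F$ between heights $g+2/3$ and $5/3$. Move the narrower of the two pillars into the empty box above the wider one. Its former position and the empty box above that position together form a box of width at least $\lambda$ and height greater than 1. By (1), Lemma 3 applies with $J=R$. ∎

## 5 One short pillar fills almost all the remaining width

**Lemma 6.** *If a short pillar $r$ satisfies $w_r\ge\delta^2$ and $u(0,1)\le w_r+4\delta^3$, then $P$ can be completed.*

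*Proof.* Flip $P$ if necessary so that $y'_r\ge(g+h_r)/2$. Put $\theta=5/6-h_r/2$. Then $1/2\le\theta<2/3$ and $\theta+h_r>1$.

Let $T$ consist of $r$ and all rectangles of $N$ that are higher than $\theta$. Any two members of $T$ have combined height above 1, so $w(T)\le1$.

Remove from $P$ every rectangle whose y-range meets the band. The rectangles that stay have height at most $c\le1/3$, so none of them is in $T$. Lift the packing, and stack $F$ between heights $g+2/3$ and $5/3$.

The layer $[0,1]\times[c,c+1]$ is now empty. It lies below $F$, because the existence of a pillar gives $0<c<c+1/3<g$. Place $T$ in a row in this layer, starting at $(0,c)$. Begin with the tall rectangles that were to the left of $r$ in $P$, then place $r$, and then the rest of $T$.

This moves $r$ to the left by $u(0,x_r)\le4\delta^3$. Its old and new x-ranges therefore share an interval of length at least $\delta^2-4\delta^3\ge\delta^2/2$. Over this interval the strip is empty from height $c+h_r$ to height $y'_r+2/3$, where $y'_r$ refers to $P$. The gap has height at least
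$$\frac{g+h_r}{2}+\frac23-c-h_r=\theta .$$

Let $J$ be the set of rectangles of $N$ that are still unpacked. Their heights are at most $\theta$. Those that came from $P$ met the band, so their x-ranges avoided $r$ and every tall rectangle. Hence $A(J)\le4\delta^3+A(R)\le5\delta^3$. Since $5\delta^3/\varepsilon\le\delta^2/2$, Lemma 3 applies. ∎

## 6 A window next to a tall rectangle or the side of the strip

For an interval $[a,b]\subseteq[0,1]$, put $d=b-a$ and $\sigma=3d/\varepsilon$. We call $[a,b]$ a *window* of $P$ if both of the following hold.

**6.1.** No pillar crosses $x=b$, $u(a,b)\ge\lambda$, and $d\le\delta^2$.

**6.2.** Either $a=0$, or $P$ has a tall rectangle $p$ with $x'_p=a$ and a pillar $q$ with $b\le x_q\le1-\sigma$.

Note that Condition 6.1 gives $\lambda\le d$ and $\sigma\le\delta$.

**Lemma 7.** *If $P$ has a window, then $P$ can be completed.*

```
  5/3  +------+-------------------------------+
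       |      |               F               |
g+2/3  |      +-----+-----------+-------------+
       | tall |     |    M+     |             |
       | row  |  J  +-----------+  +----------+
       |      |     |              |  K \ M+  |
    g  |      +-----+--------+-----+----------+
    s  +------+              |                |
       |   old part [a,1]    | old part [0,a] |
    0  +---------------------+----------------+
       0      d    σ-d      1-a               1
```
*Figure 1: Schematic view of the packing in Lemma 7. The widest rectangles of $F$ may overhang the tall row.*

*Proof.* Let $K$ and $M$ be the sets of rectangles of $P$ that cross $x=a$ and $x=b$, respectively. These sets may intersect, and neither contains a pillar. Let $X$ be the set of rectangles that lie entirely between the two lines. If $a=0$, then $K$ is empty. Otherwise every member of $K$ lies above or below $p$. In both cases $h(K)\le1/3$.

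*The level of the slot.* Choose a level $s\in[0,g]$ in the band that lies in the y-range of no member of $M$. If $g\le1/3$, take $s=0$. If $g>1/3$, the band lies inside $[0,g]$. The y-ranges in $M$ are disjoint open intervals, and none of them contains the band. So they cannot cover it, and $s$ exists.

Every member of $K\cup M$ lies wholly above or wholly below $s$. Split the sets accordingly into $K^+,K^-$ and $M^+,M^-$. The two numbers $h(K^-)+g-s$ and $h(K^+)+s$ sum to at most $4/3$, and flipping $P$ together with $s$ exchanges them. We may therefore assume that the first is at most $2/3$, that is,
$$g+h(K^-)\le s+2/3. \tag{3}$$

*The cyclic shift.* Remove $K$, $M^+$ and $X$. Nothing crosses $x=a$ any more, so we can exchange the two sides of this line. Move the right part left by $a$, and the left part right by $1-a$. The window is now $[0,d]$, and it is empty above level $s$.

*Repacking $M^+$ and $K$.* Place each rectangle of $M^+$ exactly $2/3$ higher than it was in $P$, with its left side at $x=\sigma-d$. These rectangles have disjoint y-ranges between $s+2/3\ge g$ and $g+2/3$. They stay inside the strip, because their widths are at most $1-\delta\le1-\sigma$.

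Stack $K\setminus M^+$ against the right side of the strip, starting at height $g$ and beginning with $K^-$. This stack lies in $x\ge\delta\ge\sigma$ and ends at height at most $g+1/3$.

We check that the two groups do not overlap. By (3), $K^-$ lies below all of $M^+$. Now suppose that $k\in K^+\setminus M^+$ and $m\in M^+$ have intersecting y-ranges in the new packing. Then $a>0$, so $p$ and $q$ exist. The original bottom of $m$ satisfies
$$s\le y_m<g-1/3,$$
so by (2) it lies in the band. Hence $m$ lay between the pillars $p$ and $q$, which gives $w_m\le1-\sigma-a$. The new right side of $m$ is therefore at most
$$(\sigma-d)+(1-\sigma-a)=1-b.$$
On the other hand, $k$ crossed $x=a$ but not $x=b$. So $w_k\le b$, and the new left side of $k$ is at least $1-b$. Thus $k$ and $m$ do not overlap.

*The tall rectangles and $F$.* The tall rectangles of $X$ have total width $d-u(a,b)\le d-\lambda$. By (1), all tall rectangles of $X\cup R$ fit into a row of width at most $d$. Place this row at $(0,s)$, in order of non-increasing height. Since $s\le2/3$, it ends at height at most $5/3$.

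Stack $F$ against the right side of the strip between heights $g+2/3$ and $5/3$, with wider rectangles above narrower ones. Only the row could overlap this stack.

Consider a rectangle of the row with height $t$ and right side at $x=\xi$. It can meet only those members of $F$ that are wider than $1-\xi$, and these form the top of the stack. Apply Lemma 1, with $T$ the part of the row up to and including this rectangle. It shows that those members lie at or above height
$$\frac53-\Bigl(\frac{1-g}{2}+1-t\Bigr)=c+\frac13+t\ \ge\ s+t.$$
So there is no overlap.

*The remaining rectangles.* The unpacked part of $N$ is the set $J$ of non-tall rectangles of $X\cup R$. It has area at most $d+\lambda\le2d$. The box $[d,\sigma-d]\times[g,g+2/3]$ is empty, and its width is $3d/\varepsilon-2d\ge2d/\varepsilon$. So Lemma 3 applies. ∎

## 7 The four cases are exhaustive

**Lemma 8.** *If none of Lemmas 4, 5 and 6 applies, then we can find a window of $P$ or of its mirror image in polynomial time.*

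*Proof.* We have $u(0,1)>2\delta^2$. We describe a search that finds either a window of $P$ or of its mirror image, or a short pillar $r$ with
$$w_r\ge\lambda\quad\text{and}\quad u(0,x_r)\le2\delta^3. \tag{4}$$

The continuous function $\varphi(x)=\delta^3x-u(0,x)$ increases along the x-ranges of tall rectangles and decreases elsewhere. It therefore attains its maximum on $[0,1]$ at a point $a$ that is either 0 or the right side of a tall rectangle. No pillar crosses $x=a$.

From $\varphi(a)\ge\varphi(0)$ we get $u(0,a)\le\delta^3$. Hence $1-a\ge u(a,1)>2\delta^2-\delta^3$, and the point $e=a+\delta^3$ satisfies $e\le1-\delta^2$. From $\varphi(a)\ge\varphi(e)$ we get
$$u(a,e)\ge\delta^6=2\lambda .$$
If a pillar $r$ crosses $x=e$, let $b=x_r$. Otherwise let $b=e$. In both cases $a\le b\le e$, and no pillar crosses $x=b$.

*Case 1: $u(a,b)<\lambda$.* Then $u(b,e)>\lambda$. So $r$ exists, is not tall, and is wider than $\lambda$. Moreover, $u(0,x_r)\le\delta^3+\lambda\le2\delta^3$. This is (4).

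*Case 2: $u(a,b)\ge\lambda$.* Then $[a,b]$ satisfies Condition 6.1, with $\sigma\le3\delta^3/\varepsilon\le\delta^2/2$. If some pillar has its left side in $[b,1-\delta^2/2]$, then $[a,b]$ is a window. If not, no x-range of a pillar meets this interval, which contains $[1-\delta^2,1-\delta^2/2]$. As $\delta^2/2\ge\lambda$, the interval $[0,\delta^2]$ is then a window of the mirror image.

Run the search on $P$ and on its mirror image, and suppose that neither run finds a window. Then $P$ has short pillars $r$ and $r^*$, each of width at least $\lambda$, with
$$u(0,x_r)\le2\delta^3\quad\text{and}\quad u(x'_{r^*},1)\le2\delta^3.$$
If $r\ne r^*$, then Lemma 5 applies. If $r=r^*$, then $u(0,1)\le w_r+4\delta^3$. This gives $w_r>2\delta^2-4\delta^3\ge\delta^2$, so Lemma 6 applies. Both outcomes contradict the hypothesis. ∎

Algorithm 1 thus packs every instance with $\mathrm{OPT}(I)\le1$ into height $5/3+4\varepsilon$. Apart from the calls to Theorems 2 and 3, it only sorts, selects and moves rectangles, so it runs in polynomial time for fixed $\varepsilon$. Together with the reduction in Section 2, this proves Theorem 1. ∎

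## 8 Conclusion

Once the rectangles of nearly full width are set aside, one cyclic shift handles every packing outside three simple configurations. The price is running time. We may call Theorem 3 with an accuracy that is doubly exponentially small in $1/\varepsilon$, whereas accuracy of order $\varepsilon^2$ suffices in [5].

We do not improve the ratio. In particular, the averaging that gives (3) leaves no slack when $g=1$ and $h(K)$ is close to $1/3$. Closing the gap between $3/2$ and $5/3+\varepsilon$ remains open, as far as we know.
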